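# Exact Limits of Offline Control in Gaussian Multi-Task Learning from Sublinear Pilot Samples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random matrix theory predicts the error of a multitask classifier trained on a number of samples proportional to the dimension $p$, but the prediction involves unknown population statistics. We determine how well it can be evaluated, and the hyperparameters chosen, from a much smaller pilot sample.

We consider a fixed number of tasks with Gaussian classes, bounded means, and unknown well-conditioned covariances that need not commute. For pilots of size at most $p^{1-\eta}$, away from a discrete family of critical sizes, we give exact variational formulas for the limiting minimax prediction error and tuning regret of the multitask least squares support vector machine. In the minimax sense, the pilot reveals an explicit finite list of mixed moments and nothing else. For two tasks with equal pilots, deciding whether to pool them with regret $\varepsilon$ takes $p^{1-\Theta(1/\log(1/\varepsilon))}$ samples. If the covariance is shared and the source pilot is nearly linear, the threshold for the target pilot drops to $\sqrt p$.

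***Index Terms***— Multitask Learning, Transfer Learning, Random Matrix Theory, Minimax Estimation.

## 1. INTRODUCTION

Whether multitask learning (MTL) helps depends on how the tasks are coupled, and a poor coupling is worse than separate training. For the multitask least squares support vector machine (MTL-LSSVM) [1, 2], Tiomoko, Louart and Couillet [3] expressed the large dimensional error through the class means and covariances. They proposed to control the algorithm offline, by estimating these statistics and optimizing the formula. This approach has since been developed for other hyperparameters and classifiers [4, 5, 6, 7]. In these works the estimates come from the training set, whose size is proportional to $p$.

Many decisions precede the training set: which source to acquire, how many samples to label, whether to pool. We ask what can be decided from a *pilot* of $m\ll p$ samples, by any method.

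The closest results concern a single population. Kong and Valiant estimated spectral moments [8] and the variance explained by the best linear predictor [9] from sublinear samples. The sample size $p^{1-\Theta(1/\log(1/\varepsilon))}$ already appears in [9], together with lower bounds. Verzelen and Gassiat [10] proved a related impossibility result under unknown covariance. To our knowledge, the limit of the minimax error at a given sublinear size was not known, even for one task.

We find this limit for every continuous decision problem on the mixed moments of several Gaussian populations, under the boundedness and non-criticality assumptions of Section 2. The estimators are variants of those in [8, 9]. The main new ingredient is a total variation bound (Lemma 3) that matches them moment by moment, without logarithmic loss, for non-commuting covariances and unequal pilots. Moment matching is a classical route to lower bounds [11, 12]. The resulting sequence of thresholds is reminiscent of the Wishart transitions of [13, 14].

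Section 2 gives the setting. Section 3 proves the general theorem and applies it to MTL-LSSVM. Section 4 derives a closed form for the estimation of task relatedness and studies the decision to pool.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Euclidean norm of the entries of a matrix or tensor. $Q$ is the standard Gaussian tail. Constants $C$ do not depend on $p$ and may change from line to line.

## 2. SETTING AND ASSUMPTIONS

There are $k$ binary tasks, and Task 1 is the target. A *group* $g=(i,j)$ is class $j\in\{1,2\}$ of Task $i$.

**Assumption 1** (Distribution of the data). *Samples are independent, and those of group $g$ follow $\mathcal N(\mu_g,\Sigma_g)$, with*
$$\|\mu_g\|\le1,\qquad \sigma_-I_p\preceq\Sigma_g\preceq\sigma_+I_p$$
*for fixed $0<\sigma_-<1<\sigma_+$. A fixed partition of the groups specifies which covariances are known to be equal.*

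The finest partition imposes no constraint, and the coarsest gives a *shared covariance*. Let $\Theta_p$ be the convex set of such *instances* $\theta=(\mu_g,\Sigma_g)_g$, and put $\delta_i=(\mu_{i1}-\mu_{i2})/2$.

A *configuration* $h=(A,(c_g))$ consists of a positive semidefinite $k\times k$ matrix $A$ with positive diagonal and of ratios $c_g>0$. It prescribes $n_g=\lceil c_gp\rceil$ fresh training samples from group $g$. With data $X_i$ and labels $y_i$ for Task $i$ ($+1$ for class 1, $-1$ for class 2), MTL-LSSVM solves
$$\min_{v\in\mathbb R^{kp},\,b\in\mathbb R^k}\ \frac12\|v\|^2+\frac1{2p}\sum_{i=1}^k\|y_i-X_i^{\mathsf T}\omega_i-b_i\mathbb 1\|^2,\qquad (\omega_i)_i=(A^{1/2}\otimes I_p)v .$$
Up to normalization, the scheme of [3] is $A=\gamma(\frac k\lambda I_k+\mathbb 1\mathbb 1^{\mathsf T})$. As in [3], we place the decision threshold midway between the two mean scores. The target error is then
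$$\mathcal E_p(\theta,h)=\frac12\sum_{j=1}^2\mathbb E\,Q\bigg(\frac{\omega_1^{\mathsf T}\delta_1}{(\omega_1^{\mathsf T}\Sigma_{1j}\omega_1)^{1/2}}\bigg).$$
Configurations range over a compact set $\mathcal H$.

The pilot contains $m_g=m_i$ labeled samples from each group $g$ of Task $i$. We write $m=\sum_gm_g$.

A *word* $w$ is a sequence of groups, called its letters, and is either open or closed. Its length is its number of letters. Its value and its *signal ratio* $\rho_w$ are defined, for $r\ge1$, by
$$\text{open:}\quad w(\theta)=\mu_{g_0}^{\mathsf T}\Sigma_{g_1}\cdots\Sigma_{g_{r-1}}\mu_{g_r},\qquad \rho_w=p\prod_{l=0}^r\frac{m_{g_l}}p,$$
$$\text{closed:}\quad w(\theta)=\frac1p\operatorname{tr}(\Sigma_{g_1}\cdots\Sigma_{g_r}),\qquad \rho_w=p^2\prod_{l=1}^r\frac{m_{g_l}}p .$$

**Assumption 2** (Growth Rate). *As $p\to\infty$, $k$ is fixed, $m_i\to\infty$, and $m_i\le p^{1-\eta}$ for some $\eta>0$. For every word, either $\rho_w\to\infty$, in which case the word is called visible, or $\rho_w\to0$.*

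Only finitely many words are visible. If $m_i=\lfloor p^{\alpha_i}\rfloor$, say that a letter of Task $i$ *costs* $1-\alpha_i$. An open word is visible when its total cost is below 1, and a closed word when its total cost is below 2. Assumption 2 then excludes only a locally finite union of hyperplanes in $(0,1)^k$.

The *signature* $z(\theta)=(w(\theta))_w$ lists the values of all words. Let $\mathcal Z$ be the closure, in the product topology, of the signatures of instances of all dimensions. It is compact. Let $\Pi$ be the projection onto the visible words. A *fibre* is a nonempty level set of $\Pi$ in $\mathcal Z$.

The *average* of $N$ instances of equal dimension is formed by taking direct sums of their covariances and stacking their means with the factor $N^{-1/2}$. It is an instance, and its signature is the average of their signatures. For $\theta\in\Theta_d$, let $\theta^{[p]}\in\Theta_p$ be the average of $\lfloor p/d\rfloor$ copies of $\theta$, padded with independent $\mathcal N(0,1)$ coordinates. Then $z(\theta^{[p]})\to z(\theta)$.

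## 3. MAIN RESULT

### 3.1. The information contained in a pilot

We first show that a large signal ratio suffices for estimation.

**Lemma 1** (Estimation of words). *For every word $w$ there is a polynomial-time estimator with $\mathbb E(\hat w-w(\theta))^2\le C/\rho_w$ for all $\theta\in\Theta_p$ and all large $p$.*

*Proof.* Give each letter its own batch, containing a fixed fraction of the pilot of its group. Replace each factor of $w$ by the sample mean or unbiased sample covariance of its batch. The errors, $e$ for a mean and $E$ for a covariance, are independent and satisfy
$$\mathbb E(u^{\mathsf T}e)^2\le C\|u\|^2/m_g,\qquad \mathbb E(\operatorname{tr}EB)^2\le C\|B\|_F^2/m_g. \tag{1}$$
Summing over coordinates gives
$$\mathbb E\|e\|^2\le Cp/m_g,\qquad \mathbb E\|Eu\|^2\le C(p/m_g)\|u\|^2. \tag{2}$$

Expand $\hat w-w(\theta)$ according to the nonempty set $L$ of positions carrying an error. In each term, apply (1) to the leftmost error and (2) to the others. For an open word, the second moment is at most $Cp^{-1}\prod_{l\in L}(p/m_{g_l})$. For a closed word, applying (2) column by column gives $Cp^{-2}\prod_{l\in L}(p/m_{g_l})$. Both bounds are at most $C/\rho_w$. □

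The converse rests on the fact that the law of a Gram matrix is smooth at scale $\sqrt p$, however many entries it has.

**Lemma 2** (Smoothness of Gram matrices). *Let $X\in\mathbb R^{q\times m}$, with $p/C\le q\le p$ and $m=o(p)$, have independent Gaussian columns whose means and covariances obey the bounds of Assumption 1. Put $G=X^{\mathsf T}X$. For large $p$ there is a symmetric matrix $S=S(X)$ such that*
$$\mathbb E\langle\nabla F(G),B\rangle=\mathbb E[F(G)\langle S,B\rangle],\qquad \mathbb E\langle S,B\rangle^2\le \frac Cp\|B\|_F^2$$
*for all symmetric $B$ and all smooth bounded $F$ with bounded gradient.*

*Proof.* We first show that $\mathbb E\|G^{-1}\|^2\le C/p^2$. For a unit vector $u$, the Gaussian vector $Xu$ has covariance at least $\sigma_-I$. Hence $\|Xu\|\ge\sqrt p/C$ except with probability $e^{-p/C}$. Similarly, $\|X\|\le C\sqrt p$ except with probability $e^{-p/C}$. A net of cardinality $C^m=e^{o(p)}$ gives $\|G^{-1}\|\le C/p$ outside an exponentially unlikely event.

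To handle that event, note that $1/(G^{-1})_{aa}$ is the squared distance from column $a$ to the span of the other columns. It stochastically dominates $\sigma_-\chi^2_{q-m+1}$, so $\mathbb E(\operatorname{tr}G^{-1})^4\le C$. Cauchy–Schwarz proves the claim.

Now let $v(X)=\frac12XG^{-1}B$. The derivative of $G$ along $v$ is $X^{\mathsf T}v+v^{\mathsf T}X=B$. Define $S$ by the following linear function of $B$, where $a$ indexes columns:
$$\langle S,B\rangle=\sum_av_a^{\mathsf T}\Sigma_a^{-1}(x_a-\mu_a)-\operatorname{div}v .$$
Gaussian integration by parts gives the first assertion, as well as the standard identity
$$\mathbb E\langle S,B\rangle^2=\mathbb E\sum_av_a^{\mathsf T}\Sigma_a^{-1}v_a+\mathbb E\operatorname{tr}\big((\nabla v)^2\big).$$
We have $\|v\|_F^2\le\|G^{-1}\|\|B\|_F^2$ and
$$2\,dv=(I-XG^{-1}X^{\mathsf T})\,dX\,G^{-1}B-XG^{-1}\,dX^{\mathsf T}\,XG^{-1}B .$$
Therefore $\operatorname{tr}((\nabla v)^2)\le\|\nabla v\|_F^2\le(q+m)\|G^{-1}\|^2\|B\|_F^2$, which yields the second assertion. The integrations by parts are valid because $v$ is smooth off an algebraic set of codimension at least two, and $v,\nabla v$ are square integrable. □

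The next lemma is the key technical result.

**Lemma 3** (Indistinguishability). *Fix $\theta,\theta'\in\Theta_d$ and suppose $m_i\le p^{1-\eta}$ for all $i$. Let $\mathbb P,\mathbb P'$ be the laws of the pilots from $\theta^{[p]},\theta'^{[p]}$ after a Haar-distributed orthogonal transformation of $\mathbb R^p$. With $\rho_*=\sup\{\rho_w:w(\theta)\ne w(\theta')\}$,*
$$\mathrm{TV}(\mathbb P,\mathbb P')\le C\big(\sqrt{\rho_*}+1/p\big).$$

*Proof.* **Step 1: reduction to one block.** Given its Gram matrix, the transformed pilot has a law that does not depend on the instance. It therefore suffices to compare $\mathbb Ef(G)$ under the two instances, for smooth compactly supported $f$ with $|f|\le1$.

Let $N=\lfloor p/d\rfloor$. Apart from the padding, $G$ is a sum of $N$ independent copies of $Y^{\mathsf T}Y$. Here $Y\in\mathbb R^{d\times m}$ has independent columns $y_a\sim\mathcal N(\mu_a/\sqrt N,\Sigma_a)$, and $\mu_a,\Sigma_a$ are the parameters in $\theta$ of the group of sample $a$. Define $Y'$ likewise from $\theta'$.

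Replace the blocks one at a time, as in Lindeberg's method. One replacement changes the expectation by
$$\mathbb E\varphi(Y^{\mathsf T}Y)-\mathbb E\varphi(Y'^{\mathsf T}Y'),\qquad \varphi(B)=\mathbb Ef\big(G_{\rm rest}+\tfrac12(B+B^{\mathsf T})\big), \tag{3}$$
where $G_{\rm rest}$ collects the other blocks and the padding.

**Step 2: regularity of $\varphi$.** For smooth functions of the symmetric part of $B\in\mathbb R^{m\times m}$, with all derivatives bounded, set
$$\|\varphi\|_j=\max_{0\le r\le j}\ p^{r/2}\sup_B\|\nabla^r\varphi(B)\|_F .$$
Fix $R=\lceil5/\eta\rceil$ and $J=R(R+1)$. Split the remaining blocks into $J$ sets of comparable size, so that $G_{\rm rest}$ is a sum of $J$ independent Gram matrices. Apply Lemma 2 to a different summand for each derivative. For $r\le J$ and any tensor $u$, this gives
$$\langle u,\nabla^r\varphi(B)\rangle=\mathbb E\big[f\big(G_{\rm rest}+\tfrac12(B+B^{\mathsf T})\big)\,\langle u,S_1\otimes\cdots\otimes S_r\rangle\big].$$
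The $S_l$ are independent, and their second-moment operators have norm at most $C/p$. Hence $\mathbb E\langle u,S_1\otimes\cdots\otimes S_r\rangle^2\le(C/p)^r\|u\|_F^2$, and
$$\|\varphi\|_J\le C. \tag{4}$$

**Step 3: expansion in words.** For a general $\varphi$ and $\tau\in[0,1]$, put $P_\tau\varphi=\mathbb E\varphi(\tau Y^{\mathsf T}Y)$. Stack the columns of $Y$ into $y\in\mathbb R^{md}$, with mean $\bar y$ and covariance $\boldsymbol\Sigma=\bigoplus_a\Sigma_a$. Let $\mathbf D=(\partial_{ab})_{a,b}\otimes I_d$, a symmetric matrix of commuting differential operators, and let $\mathbf B_r=\mathbf D(\boldsymbol\Sigma\mathbf D)^{r-1}$. Define
$$q_r=\mathbb E\big[(y^{\mathsf T}\mathbf B_ry)\varphi\big],\qquad l_r=\mathbb E\big[(y^{\mathsf T}\mathbf B_r\bar y)\varphi\big],$$
where the derivatives act on $\varphi$ only and are evaluated at $\tau Y^{\mathsf T}Y$.

We have $\frac d{d\tau}P_\tau\varphi=q_1$. The gradient of $\varphi(\tau Y^{\mathsf T}Y)$ in $y$ is $2\tau(\mathbf Dy)\varphi$, so Gaussian integration by parts gives
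$$q_r=l_r+P_\tau\big[\operatorname{tr}(\mathbf B_r\boldsymbol\Sigma)\varphi\big]+2\tau q_{r+1},\qquad l_r=P_\tau\big[(\bar y^{\mathsf T}\mathbf B_r\bar y)\varphi\big]+2\tau l_{r+1}.$$
Iterating,
$$\frac d{d\tau}P_\tau\varphi=P_\tau K_\tau\varphi+(2\tau)^R(q_{R+1}+R\,l_{R+1}), \tag{5}$$
where $K_\tau=\sum_{r=1}^R(2\tau)^{r-1}\big[\operatorname{tr}(\mathbf B_r\boldsymbol\Sigma)+r\,\bar y^{\mathsf T}\mathbf B_r\bar y\big]$. The coefficients of $K_\tau$ are word values, up to normalization:
$$\operatorname{tr}(\mathbf B_r\boldsymbol\Sigma)=\sum_{a_1,\dots,a_r}\operatorname{tr}(\Sigma_{a_1}\cdots\Sigma_{a_r})\,\partial_{a_1a_2}\cdots\partial_{a_ra_1},$$
$$\bar y^{\mathsf T}\mathbf B_r\bar y=\frac1N\sum_{a_0,\dots,a_r}\mu_{a_0}^{\mathsf T}\Sigma_{a_1}\cdots\Sigma_{a_{r-1}}\mu_{a_r}\,\partial_{a_0a_1}\cdots\partial_{a_{r-1}a_r}.$$

By Cauchy–Schwarz, $\|\langle u,\nabla^r\varphi\rangle\|_j\le p^{-r/2}\|u\|_F\|\varphi\|_{j+r}$. In the two sums above, distinct index tuples occupy distinct entries of the coefficient tensor, and a word $w$ accounts for $\prod_lm_{g_l}$ tuples. Its contribution therefore satisfies $p^{-r/2}\|u\|_F\le C\sqrt{\rho_w}/p$, whether $w$ is open or closed.

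Every word has $\rho_w\le pm$. Denoting by primes the objects attached to $\theta'$, we obtain
$$\|K_\tau\varphi\|_j\le C\sqrt{m/p}\,\|\varphi\|_{j+R},\qquad \|(K_\tau-K'_\tau)\varphi\|_0\le C\frac{\sqrt{\rho_*}}p\|\varphi\|_R. \tag{6}$$
The random coefficient tensors in $q_{R+1}$ and $l_{R+1}$ have at most $m^{R+2}$ nonzero entries, each with bounded second moment. The remainder in (5) is thus at most
$$C\sqrt m\,(m/p)^{(R+1)/2}\|\varphi\|_{R+1}\le Cp^{-2}\|\varphi\|_{R+1}. \tag{7}$$

**Step 4: comparison.** Let $\Delta_j=\sup\{|P_\tau\varphi-P'_\tau\varphi|:\tau\in[0,1],\ \|\varphi\|_j\le1\}$, so that $\Delta_0\le2$. Subtract the two versions of (5), write
$$P_\tau K_\tau-P'_\tau K'_\tau=(P_\tau-P'_\tau)K_\tau+P'_\tau(K_\tau-K'_\tau),$$
and integrate from $P_0=P'_0$. By (6) and (7),
$$\Delta_{j+R+1}\le C\sqrt{m/p}\,\Delta_j+C\big(\sqrt{\rho_*}/p+p^{-2}\big).$$
After $R$ iterations, $\Delta_J\le C(\sqrt{\rho_*}/p+p^{-2})$. By (4), the same bound holds for (3). Summing over the $N\le p$ replacements concludes the proof. □

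To use Lemma 3 we need visible words that agree exactly, whereas points of $\mathcal Z$ are only limits of signatures.

**Lemma 4** (Exact matching). *Let $z_1,\dots,z_n$ lie in one fibre. There are instances $\theta_1,\dots,\theta_n$ of a common dimension, with $z(\theta_j)$ arbitrarily close to $z_j$, such that all the $\Pi z(\theta_j)$ coincide.*

*Proof.* Let $E$ be the finite-dimensional space spanned by the differences $\Pi z(\theta)-\Pi z(\theta')$. Averaging copies of an instance preserves its signature, so $E$ is already spanned within a single $\Theta_d$. Since $\Theta_d$ is convex and $\Pi z$ is polynomial on it, the derivatives of $\Pi z$ along open segments span $E$.

Choose $\dim E$ segments, and a point on each, where these derivatives are linearly independent. Form the average of one moving point from each segment. By the inverse function theorem, instances of some dimension $d_0$ realize every point $x_0+x$ with $x\in E$ and $\|x\|<r_0$, for some $x_0$ and $r_0>0$.

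Put $x_*=\Pi z_1$ and fix a large integer $M$. Choose instances $\zeta_j$, of a common dimension divisible by $d_0$, with $z(\zeta_j)$ close to $z_j$ and $\|\Pi z(\zeta_j)-x_*\|<r_0/M$. Choose $\zeta'_j$ of the same dimension with
$$\Pi z(\zeta'_j)=x_0-(M-1)\big(\Pi z(\zeta_j)-x_*\big).$$
Let $\theta_j$ be the average of $\zeta'_j$ and $M-1$ copies of $\zeta_j$. Then $\Pi z(\theta_j)=((M-1)x_*+x_0)/M$ for every $j$. Each coordinate of $z(\theta_j)-z(\zeta_j)$ is $O(1/M)$. □

We can now state the main result. Decision rules are arbitrary, possibly randomized, functions of the pilot.

**Theorem 1.** *Under Assumptions 1–2, let $\mathcal D$ be a compact metric space of decisions and let $\ell:\mathcal Z\times\mathcal D\to\mathbb R$ be continuous. Then*
$$\lim_{p\to\infty}\ \inf_{\hat\xi}\ \sup_{\theta\in\Theta_p}\mathbb E\,\ell(z(\theta),\hat\xi)=V(\ell):=\sup_{\text{fibres }\mathcal F}\ \inf_\pi\ \max_{z\in\mathcal F}\int\ell(z,\xi)\,\pi(d\xi),$$
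*where $\pi$ ranges over probability measures on $\mathcal D$. The value is attained within any fixed $\varepsilon>0$ by the estimators of Lemma 1 followed by a finite lookup table that does not depend on $p$.*

*In particular, the limiting minimax absolute error for estimating a continuous $T:\mathcal Z\to\mathbb R$ is*
$$\tfrac12\max\{|T(z)-T(z')|:\ \Pi z=\Pi z'\}. \tag{8}$$

*Proof.* For the upper bound, associate with each $x\in\Pi\mathcal Z$ a finitely supported $\pi_x$ whose loss is below $V(\ell)+\varepsilon$ on the fibre over $x$. The set of signatures where this inequality fails is compact, and its projection misses $x$. Thus $\pi_x$ satisfies the inequality over a whole neighborhood of $x$.

Extract a finite cover of $\Pi\mathcal Z$ by such neighborhoods, and take a grid much finer than its Lebesgue number. Assign to each grid cell a cover element containing all nearby points of $\Pi\mathcal Z$. Estimate the visible words and use the measure assigned to the cell of the estimate. By Lemma 1, the selected element contains $\Pi z(\theta)$ with probability tending to one, uniformly in $\theta$. Since $\ell$ is bounded, the risk is at most $V(\ell)+\varepsilon+o(1)$.

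For the lower bound, fix a fibre $\mathcal F$. Choose $z_1,\dots,z_n\in\mathcal F$ so that every $\ell(z,\cdot)$ with $z\in\mathcal F$ is uniformly within $\varepsilon$ of some $\ell(z_j,\cdot)$. Take $\theta_j$ from Lemma 4 with $\ell(z(\theta_j),\cdot)$ uniformly within $\varepsilon$ of $\ell(z_j,\cdot)$.

These instances differ only in words that are not visible. Only finitely many words can have $\rho_w>1/p$, so $\rho_*\to0$. By Lemma 3, the Haar-transformed pilots from the $\theta_j^{[p]}$ are within $o(1)$ of one another in total variation. Orthogonal transformations preserve both $\Theta_p$ and signatures. If $\pi$ is the law of a rule's decision under the first mixture, its maximal risk is therefore at least
$$\max_j\int\ell(z(\theta_j^{[p]}),\xi)\,\pi(d\xi)-o(1)\ \ge\ \max_{z\in\mathcal F}\int\ell(z,\xi)\,\pi(d\xi)-2\varepsilon-o(1).$$

Finally, for the loss $|T(z)-\xi|$, the best decision on a fibre is the midpoint of the range of $T$. This gives (8). □

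### 3.2. Offline control of MTL-LSSVM

To apply Theorem 1, we need the error to depend continuously on the signature. We prove this directly.

**Lemma 5.** *Under Assumption 1, there is a continuous $\mathcal E:\mathcal Z\times\mathcal H\to[0,1]$ such that $\mathcal E_p(\theta,h)-\mathcal E(z(\theta),h)\to0$ uniformly on $\Theta_p\times\mathcal H$. If $z$ and $z'$ agree on all words of length at most $D$, then $|\mathcal E(z,h)-\mathcal E(z',h)|\le Ce^{-D/C}$, where $C$ depends only on $k$, $\sigma_\pm$ and $\mathcal H$.*

*Proof.* Let $W_g$ be the within-class scatter matrix of the training data, divided by $p$. It can be written $\Sigma_g^{1/2}Z_gZ_g^{\mathsf T}\Sigma_g^{1/2}/p$, with $Z_g$ standard Gaussian of size $p\times(n_g-1)$. Let $\hat\delta_i=\delta_i+e_i$ be half the difference of the empirical class means. The $e_i$ and $W_g$ are mutually independent, and $\operatorname{Cov}e_i=\sum_j\Sigma_{ij}/(4n_{ij})$.

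Put $\tilde c_i=4n_{i1}n_{i2}/(p(n_{i1}+n_{i2}))$ and
$$\mathbf A=A\otimes I_p,\qquad \mathbf W=\bigoplus_i(W_{i1}+W_{i2}),\qquad \mathbf S=\mathbf W+\bigoplus_i\tilde c_i\hat\delta_i\hat\delta_i^{\mathsf T}.$$
Eliminating the biases gives
$$\omega=\mathbf A^{1/2}(I+\mathbf A^{1/2}\mathbf S\mathbf A^{1/2})^{-1}\mathbf A^{1/2}(\tilde c_i\hat\delta_i)_i. \tag{9}$$
Equivalently, with $\mathbf R=\mathbf A^{1/2}(I+\mathbf A^{1/2}\mathbf W\mathbf A^{1/2})^{-1}\mathbf A^{1/2}$,
$$\omega=\mathbf R(\beta_i\hat\delta_i)_i,\qquad \beta_i=\tilde c_i(1-\hat\delta_i^{\mathsf T}\omega_i). \tag{10}$$
All estimates below are uniform in $(\theta,h)$. With probability tending to one, $\|\mathbf S\|$, $\|\hat\delta_i\|$, $\|\omega\|$ and $\|\beta\|$ are at most $C$.

*The denominator is bounded below.* Condition on $\mathbf W$ and use concentration of linear and quadratic forms in the $e_i$. The Gram matrix of the vectors $\mathbf R_{1i}\hat\delta_i$ equals that of the $\mathbf R_{1i}\delta_i$, plus the diagonal matrix with entries $\mathbb E[\|\mathbf R_{1i}e_i\|^2\mid\mathbf W]$, plus $o_P(1)$. Since $\mathbf R\succeq\mathbf A/C$, the first diagonal entry is at least $1/C$. Hence $\|\omega_1\|^2\ge\beta_1^2/C-o_P(1)$. By (10), $\beta_1$ is close to $\tilde c_1$ whenever $\omega_1$ is small. Therefore $\|\omega_1\|\ge1/C$ with probability tending to one.

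*Reduction to words.* On $[0,C]$, a polynomial of degree $D$ approximates $(1+x)^{-1}$ with exponentially small error. Substitute it in (9). The quantities $\omega_1^{\mathsf T}\delta_1$ and $\omega_1^{\mathsf T}\Sigma_{1j}\omega_1$ are then within $Ce^{-D/C}$ of polynomials in forms $x^{\mathsf T}Mx'$. Here $x,x'$ are among the $\mu_g$ and $e_i$, and $M$ is a product of at most $2D+1$ matrices $W_g,\Sigma_g$. Forms involving some $e_i$ are $o_P(1)$, except for $e_i^{\mathsf T}Me_i=\operatorname{tr}(M\operatorname{Cov}e_i)+o_P(1)$.

For bounded deterministic $x,x'$, the Gaussian Poincaré inequality gives $\operatorname{Var}(x^{\mathsf T}Mx')=O(1/p)$. If $M=M_1W_gM_2$ with $M_1$ deterministic, integration by parts in $Z_g$ gives
$$\mathbb E\,x^{\mathsf T}Mx'=c_g\,\mathbb E\,x^{\mathsf T}M_1\Sigma_gM_2x'+\sum_{M_2=M_3W_gM_4}\mathbb E\Big[\tfrac1p\operatorname{tr}(W_gM_3)\;x^{\mathsf T}M_1\Sigma_gM_4x'\Big]+O(1/p).$$
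Normalized traces are averages of such forms, so they obey the same estimates. Each form or trace on the right has fewer random factors than $M$, and no more factors in total.

By induction, $\omega_1^{\mathsf T}\delta_1$ and $\omega_1^{\mathsf T}\Sigma_{1j}\omega_1$ are within $Ce^{-D/C}+o_P(1)$ of fixed polynomials in the words of length at most $2D+3$. The coefficients are continuous in $h$.

Apply this to $\theta^{[p]}$ for each fixed instance $\theta$, and use density. The polynomials converge uniformly on $\mathcal Z\times\mathcal H$ as $D\to\infty$, at an exponential rate, and the limiting denominators are at least $1/C$. Inserting the limits in the definition of $\mathcal E_p$ proves both statements. □

**Theorem 2.** *Under Assumptions 1–2, the minimax absolute error in predicting $\mathcal E_p(\theta,h)$ from the pilot converges to*
$$V_{\rm pred}(h)=\tfrac12\max_{\Pi z=\Pi z'}|\mathcal E(z,h)-\mathcal E(z',h)|.$$
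*The minimax tuning regret $\inf_{\hat h}\sup_\theta\mathbb E[\mathcal E_p(\theta,\hat h)-\inf_h\mathcal E_p(\theta,h)]$ converges to*
$$V_{\rm tune}=\sup_{\mathcal F}\ \inf_\pi\ \max_{z\in\mathcal F}\Big[\int\mathcal E(z,h)\,\pi(dh)-\min_h\mathcal E(z,h)\Big].$$
*If the visible words determine all words of length at most $D$, both values are at most $Ce^{-D/C}$.*

*Proof.* By Lemma 5, replacing $\mathcal E_p$ by $\mathcal E$ changes both losses by $o(1)$ uniformly, so Theorem 1 applies. For the last assertion, select any point of the fibre, predict or optimize at that point, and use the second part of Lemma 5. □

### 3.3. Discussion

The same ratio $\rho_w$ governs Lemmas 1 and 3, so each transition is located up to constant factors in the pilot size. The inner product $\delta_1^{\mathsf T}\delta_2$ becomes visible when $m_1m_2\gg p$. Inserting the covariance of Task $i$ multiplies the ratio by $m_i/p$. The limiting risk depends on the pilot only through the list of visible words, so it is constant between consecutive thresholds.

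The theorem covers planning as well as tuning, because a configuration includes the future sample sizes. The exponential bound of Theorem 2 needs no lookup table. It is attained by inserting the estimates of Lemma 1 into the polynomials constructed in Lemma 5.

Lemma 3 is also informative for one population. For $r\ge3$ and small $\iota>0$, consider the spectra $\{1+\iota\cos((2\pi l+\phi)/r)\}_{l=1}^r$ with $\phi=0$ and $\phi=\pi$. They share their first $r-1$ moments but not the $r$th. Hence $\frac1p\operatorname{tr}\Sigma^r$ cannot be consistently estimated from $o(p^{1-2/r})$ samples. The rate of [8] is thus optimal even for condition numbers arbitrarily close to one.

## 4. APPLICATIONS

Throughout this section, $k=2$, Task 2 is the source, $m_i=\lfloor p^{\alpha_i}\rfloor$, and Assumptions 1–2 hold.

### 4.1. Application to task relatedness

Under a shared covariance $\Sigma$, a natural measure of relatedness is $T=\delta_1^{\mathsf T}\Sigma^{-1}\delta_2$. Its sign says whether the optimal direction of the source orders the target classes correctly. By polynomial approximation of $1/x$, it extends to a continuous function on $\mathcal Z$.

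**Corollary 1.** *Suppose the covariance is shared and $\alpha_1\le\alpha_2$. If $\alpha_1+\alpha_2<1$, the limiting minimax absolute error for $T$ is $1/\sigma_-$. If $\alpha_1+\alpha_2>1$, it is*
$$\frac{\sigma_+-\sigma_-}{2\sigma_+\sigma_-}\left(\frac{\sqrt{\sigma_+}-\sqrt{\sigma_-}}{\sqrt{\sigma_+}+\sqrt{\sigma_-}}\right)^{D},\qquad D=\Big\lfloor\frac{\alpha_1}{1-\alpha_2}\Big\rfloor-1. \tag{11}$$

*Proof.* The cheapest word with one end in each task and $j$ covariance factors costs $(1-\alpha_1)+(j+1)(1-\alpha_2)$. It is visible exactly when $j\le D$.

Suppose $D\ge0$. By Chebyshev's formula [15], expression (11) is the error $E_D$ of the best uniform approximation of $1/x$ on $[\sigma_-,\sigma_+]$ by polynomials of degree $D$. So $T$ is within $E_D$ of a function of the visible words, and (8) is at most $E_D$.

By duality, there are points $x_l\in[\sigma_-,\sigma_+]$ and weights $a_l$ with
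$$\sum_l|a_l|=1,\qquad \sum_la_lx_l^j=0\quad(0\le j\le D),\qquad \sum_la_l/x_l=E_D.$$
Take $\Sigma=\operatorname{diag}(x_l)$ and class means $\pm\delta_i$, with $\delta_1=(\sqrt{|a_l|})_l$ and $\delta_2=(\operatorname{sign}(a_l)\sqrt{|a_l|})_l$. Changing the sign of $\delta_2$ changes no visible word and turns $T=E_D$ into $-E_D$. Thus (8) equals $E_D$.

If $\alpha_1+\alpha_2<1$, no word with one end in each task is visible. The same sign change, with $\Sigma=\sigma_-I$ and $\delta_1=\delta_2$ of unit norm, attains both extreme values $\pm1/\sigma_-$. □

For $\sigma_-=\frac12$, $\sigma_+=2$ and equal non-critical exponents $\alpha$, the limit is the following staircase.

| $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ | $(\frac45,\frac56)$ |
|---|---|---|---|---|---|
| Minimax error | $2$ | $3/4$ | $1/4$ | $1/12$ | $1/36$ |

### 4.2. Application to the decision to pool

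Fix $c>0$ and $0<\gamma\le1$, and let every $c_g$ equal $c/2$. Let $\mathcal H$ consist of separate training, $A=\gamma I_2$, and pooled training, $A=\gamma\mathbb 1\mathbb 1^{\mathsf T}$.

**Corollary 2.** *For this $\mathcal H$, with $C$ depending only on $c$, $\gamma$ and $\sigma_\pm$:*

*(i) If $\alpha_1=\alpha_2=\alpha$, then*
$$e^{-C/(1-\alpha)}\le V_{\rm tune}\le Ce^{-1/(C(1-\alpha))}.$$
*Moreover, no rule identifies the better configuration with worst-case probability above $\frac12+o(1)$, even when the two errors are promised to differ by at least $e^{-C/(1-\alpha)}$.*

*(ii) Suppose the covariance is shared, $\alpha_1$ is fixed and $\alpha_2\uparrow1$. If $\alpha_1>\frac12$, then $V_{\rm tune}\to0$. If $\alpha_1<\frac12$, then $V_{\rm tune}$ stays bounded away from zero.*

*Proof.* **Upper bounds.** In (i), all words of length below $1/(1-\alpha)$ are visible. In (ii), every covariance letter can be replaced by a source letter without changing the value of the word. For $\alpha_1>\frac12$, the visible words then determine all words of length at most $(2\alpha_1-1)/(1-\alpha_2)$. Theorem 2 applies in both cases.

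**An explicit family.** Take class means $\pm\delta_i$ supported on the first $d$ coordinates and a shared covariance $\Sigma=\Sigma_0\oplus I_{p-d}$, with $d$ fixed. Put $\kappa=1/\gamma\ge1$.

Let $W$ be a scatter matrix as in Lemma 5, with $cp+O(1)$ degrees of freedom, and let $R=(\kappa I+W)^{-1}$. The classical deterministic equivalent [16] states that the normalized trace of $R-r(\Sigma)$, and its bilinear forms in bounded deterministic vectors, tend to zero. Here
$$r(x)=\frac1{\kappa+tx},\qquad t=\frac{c(\kappa+t)}{1+\kappa+t},\quad t>0.$$
Quadratic forms in $R$ are convex in $\kappa$, so their limits may be differentiated. With $t'=\partial t/\partial\kappa$, the equivalent of $R^2$ is $(I+t'\Sigma)r(\Sigma)^2$. As $\Sigma-I$ has finite rank, that of $R\Sigma R=R^2+R(\Sigma-I)R$ is $(1+t')\Sigma\,r(\Sigma)^2$. Since $t\ge c/2$,
$$\frac1{1+t'}=1-\frac c{(1+\kappa+t)^2}\in\big[\tfrac34,1\big]. \tag{12}$$

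Let $\nu$ be the measure defined by $\int x^jd\nu=\delta_1^{\mathsf T}\Sigma^j\delta_1$. Separate training makes $\omega_1$ a positive multiple of $R\hat\delta_1$. Its limiting error is $Q(\sqrt{\Gamma(c,\nu)})$, where
$$\Gamma(c,\nu)=\frac{(\int r\,d\nu)^2}{(1+t')\big(\int xr^2d\nu+r(1)^2/c\big)} .$$

Now take $\delta_1=u+u_\perp$ and $\delta_2=u-u_\perp$. The vectors $u,u_\perp$ lie in orthogonal $\Sigma$-invariant subspaces and have spectral measures $f\nu$ and $(1-f)\nu$, where $0\le f\le1$. For pooled training, (10) reads
$$\omega_1=R\sum_i\beta_i\hat\delta_i,\qquad \beta=\big(I/c+(\hat\delta_i^{\mathsf T}R\hat\delta_j)_{ij}\big)^{-1}\mathbb 1, \tag{13}$$
where $R$ now corresponds to the ratio $2c$. The two diagonal entries have equal limits, so $\beta_1$ and $\beta_2$ have the same positive limit. The pooled error therefore tends to $Q(\sqrt{\Gamma(2c,f\nu)})$. By discretization and Lemma 5, both formulas extend to points of $\mathcal Z$ with non-atomic $\nu$ and continuous $f$.

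**Lower bound in (i).** If $\nu$ is an atom at $1$ of mass $s\le\min(1,1/(2c))$, then (12) gives
$$\frac{\Gamma(2c,\nu)}{\Gamma(c,\nu)}\ge\frac34\cdot\frac{s+1/c}{s+1/(2c)}\ge\frac98. \tag{14}$$
Spread this mass uniformly over a short interval around $1$, keeping the ratio above one. By the intermediate value theorem, some constant $f_0\in(0,1)$ satisfies $\Gamma(2c,f_0\nu)=\Gamma(c,\nu)$.

Take $f=f_0+\tau L_n$, where $L_n$ is the Legendre polynomial of degree $n$ on that interval, so that $|L_n|\le1$. Closed words, and open words of length at most $n+1$, do not depend on $\tau$. Neither does the separate error.

At $\tau=0$, the derivative of $\log\Gamma(2c,f\nu)$ is $\int FL_n\,d\nu$. Here $F=C_1r-C_2xr^2$, with $C_1,C_2>0$ independent of $n$. Since $xr^2=(r-\kappa r^2)/t$, we can write $F=ar+br^2$ with $b>0$. Thus
$$F^{(n)}=(-t)^n\,n!\,r^{n+1}\big(a+(n+1)br\big).$$
The last factor exceeds one on the interval for all $n\ge n_0$. Rodrigues' formula and $n$ integrations by parts then give $|\int FL_n\,d\nu|\ge e^{-Cn}$.

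The second derivative of the pooled error near $\tau=0$ is bounded uniformly in $n$. Two opposite, exponentially small values of $\tau$ therefore make pooling respectively better and worse than separate training, each by at least $e^{-Cn}$ after enlarging $C$. For $n=\max(n_0,\lceil1/(1-\alpha)\rceil)$, the two signatures lie in one fibre. Theorem 2 gives the bound on $V_{\rm tune}$, and Lemmas 3–5 give the testing statement.

**Lower bound in (ii).** Let $\Sigma=I$ and $M=(\delta_i^{\mathsf T}\delta_j)_{ij}$. By (13), the limiting pooled error is
$$Q\bigg(\frac{(M\beta)_1}{\sqrt{(1+t')\,\beta^{\mathsf T}(M+I/c)\beta}}\bigg),\qquad \beta=\big(I/c+r(1)(M+I/c)\big)^{-1}\mathbb 1,$$
with $t$ and $r$ taken at ratio $2c$.

Put $s_1=\min(1,1/c)$. For $M=\operatorname{diag}(s_1,0)$ we have $0<\beta_1\le\beta_2$, so the squared argument of $Q$ is at most $s_1^2/(s_1+2/c)$. For separate training it is at least $\frac34s_1^2/(s_1+1/c)$, which is larger. By continuity, for a small fixed $s>0$, separate training is strictly better when
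$$M=\begin{pmatrix}s_1&s\\ s&s\end{pmatrix}.$$
By (14), pooling is strictly better when $M=s\mathbb 1\mathbb 1^{\mathsf T}$.

These two instances differ only in open words with both ends in the target task. Such words cost at least $2(1-\alpha_1)>1$, so the instances share a fibre for every $\alpha_2$. □

## 5. CONCLUDING REMARKS

In the Gaussian model studied here, the offline control proposed in [3] can be carried out to any fixed accuracy with a pilot polynomially smaller than the training set. At each non-critical pilot size, Theorems 1 and 2 give the best possible accuracy. No pilot exponent below one determines the sign of transfer in all cases. Under a shared covariance, however, source samples can replace most target samples.

The general value is a variational formula, and we evaluated it in closed form only for the relatedness functional. The explicit lower bounds on tuning concern the choice between separate and pooled training. Our lower bounds hold for any larger model containing the Gaussian one, such as the concentrated vectors of [3], but the matching upper bounds for the classification error are proved only for Gaussian data. Critical pilot sizes and a growing number of tasks remain open. Extending the result to logistic regression or standard support vector machines would require only an analogue of Lemma 5.
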